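# Estimation from Relative and Absolute Measurements by Independent Teams

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of agents estimates its states from absolute measurements of variance $\nu^2$ and relative measurements of variance $\sigma^2\le\nu^2$. This note asks how much accuracy is lost when the agents are split into disjoint teams of bounded size that do not communicate. On connected graphs of bounded degree with at least $\nu/\sigma$ nodes, the worst-case answer is a geometric mean. If the centralized least-squares estimate has mean square error $H_\infty$, the best partition has error of order at most $\sqrt{H_\infty\,\nu\sigma}$, where $\nu\sigma$ is the order of the error on a long cycle. Teams of size polynomial in $\nu/\sigma$ suffice. For every bound on the team size, there are graphs of maximum degree four on which this order cannot be improved.**

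***Index Terms*—Sensor networks; Distributed estimation; Effective resistance; Graph partitioning.**

## I. Introduction

In cooperative localization and in statistical ranking, an agent can improve a noisy reading of its own state by using measured differences with its neighbors. Rossi, Frasca, and Fagnani [1] showed that this task needs only limited cooperation. For given noise levels and maximum degree, a gradient algorithm becomes nearly optimal after a number of steps that is independent of the size of the network.

Each agent then depends on a bounded neighborhood. These neighborhoods overlap, however, and the whole network still takes part in a single computation. A stronger way to limit cooperation is to divide the agents into disjoint *teams* of bounded size, each using only its internal measurements. Vehicles may be grouped into platoons, for instance, or a database divided among servers that work separately.

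In this note we determine the worst-case cost of doing so. Let the variances be $\nu^2$ for absolute and $\sigma^2\le\nu^2$ for relative measurements, and let $H_\infty$ be the centralized error. On connected graphs of bounded degree with at least $\nu/\sigma$ nodes, the order of $H_\infty$ lies between $\sigma^2$ and $\nu\sigma$. The latter is the order found for the cycle in [1, Prop. 4]. We prove that every such graph has a partition into bounded teams with error
$$O\big(\sqrt{H_\infty\,\nu\sigma}\big),$$
and that this bound is sharp over the whole range of $H_\infty$, whatever bound is imposed on the team size. Thus a network that is $q$ times more accurate than the cycle can always keep an advantage of order $\sqrt q$, and in general no more. We also show that the loss is at most polylogarithmic in $\nu/\sigma$ when the degrees are bounded and all agents have comparable centralized errors.

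The electrical interpretation of estimation errors is developed in [2]. Earlier locality results [1], [3], [4] concern overlapping neighborhoods, while collaboration in clusters has been studied for a common parameter [5]. We are not aware of earlier work on the present question, but two partial answers follow from known partitions. If deleting $\varepsilon N$ edges from a graph with $N$ nodes leaves bounded components, a rank argument bounds the loss by $\varepsilon\nu^2$. This covers planar graphs of bounded degree [6], but not expanders. On general connected graphs, a partition into $O(N/k)$ clusters of radius $k$ [7] gives error $O(\nu^2/k+k\sigma^2)$, which only guarantees the order $\nu\sigma$ of the cycle.

The closest graph-theoretic results are the decomposition into sets of small resistance diameter by Alev, Anari, Lau, and Oveis Gharan [8] and its refinement in [9]. These control the number of deleted edges rather than the size of the sets, and may leave an expander in one piece. Our decomposition bounds both the size and the number of the sets. Its main ingredient is a cube-root inequality between the resistances inside a set and the centralized errors of its members.

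*Paper organization:* Section II states the problem. Section III proves the resistance inequality, and Section IV uses it to build disjoint teams. Section V contains the upper and lower bounds on the error, and Section VI concludes.

*Notation:* Graphs are finite and simple, and $d_{\max}$ is the maximum degree. For a set of nodes $S$, we write $L_S$ for the Laplacian of the induced subgraph, and $r_S(i,j)$ for the effective resistance in that subgraph when all edges have unit resistance. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences. We freely use Thomson's principle, Rayleigh's monotonicity law, and the triangle inequality for resistances [10].

## II. Independent teams

Let $\mathbb G=(V,E)$ have $N$ nodes. Agent $i$ has an unknown state $\bar x_i\in\mathbb R$, measured with variance $\nu^2$. For each edge $\{i,j\}$, the difference $\bar x_j-\bar x_i$ is measured with variance $\sigma^2$. The noises are independent and have zero mean. Throughout, we assume
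$$\gamma:=\sigma^2/\nu^2\in(0,1].$$

A team $S\subseteq V$ computes the least-squares estimate of its states from the measurements on the subgraph that it induces. The error covariance is $\sigma^2(L_S+\gamma I)^{-1}$. Its $i$th diagonal entry is the effective resistance from $i$ to the ground, when edges have resistance $\sigma^2$ and each node is grounded through a resistance $\nu^2$ [1, Lemma 1]. The error of a partition $\Pi$ of $V$ is
$$H_\Pi:=\frac{\sigma^2}{N}\sum_{S\in\Pi}\operatorname{tr}(L_S+\gamma I)^{-1}.$$
The centralized error is $H_\infty:=H_{\{V\}}$, and the best error with teams of at most $m$ agents is
$$H^{[m]}:=\min\{H_\Pi:\ |S|\le m\text{ for all }S\in\Pi\}.$$

**Lemma 1 (Elementary bounds).**

*(a) If $S$ is connected and $o\in S$, then*
$$\operatorname{tr}(L_S+\gamma I)^{-1}\le\frac1\gamma+\sum_{i\in S}r_S(o,i).$$

*(b) It holds $H_\infty\ge\sigma^2/(1+d_{\max})$. If $\mathbb G$ is connected and $N\ge\nu/\sigma$, then also $H_\infty\le2\nu\sigma$.*

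*Proof.* The trace in (a) is at most $1/\gamma+\operatorname{tr}L_S^+$, where $L_S^+$ is the pseudoinverse. Moreover, $\sum_i r_S(o,i)=\operatorname{tr}L_S^++|S|(L_S^+)_{oo}$.

The lower bound in (b) follows from $(M^{-1})_{ii}\ge1/M_{ii}$ for positive definite $M$. For the upper bound, take a connected set of $k=\lceil\nu/\sigma\rceil$ nodes containing $i$. Each member gives an unbiased estimate of $\bar x_i$ from its own absolute measurement and at most $k-1$ relative ones. The average of these estimates has variance at most $\nu^2/k+(k-1)\sigma^2\le2\nu\sigma$. By the Gauss–Markov theorem, the least-squares estimate does at least as well. □

By (a), we should look for few teams, each of small resistance radius. To this end we give the agents the weights
$$\mu_i:=1+\big((L_V+\gamma I)^{-1}\big)_{ii},\qquad \mu(S):=\sum_{i\in S}\mu_i .$$
Their average is $\bar\mu=1+H_\infty/\sigma^2$, and we denote their maximum by $\hat\mu$.

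## III. Growing a set of small resistance

A small centralized error may be due to distant parts of the graph. The next lemma shows that it nevertheless controls the resistances inside small sets.

**Lemma 2 (Cube-root inequality).** *Let $S$ be connected, $i\in S$, and $\mu(S)\le1/(2\gamma)$. Then some node $j\notin S$ adjacent to $S$ satisfies both*
$$r_{S\cup\{j\}}(i,j)\le10\,\big(\mu_i\,\mu(S)\big)^{1/3}\tag{1}$$
*and*
$$r_{S\cup\{j\}}(i,j)\le C\hat\mu\log(2\mu(S)).\tag{2}$$

*Proof.* We bound the average energy of the currents of a random walk conditioned on its exit edge. Such conditioning is Doob's transform, and the energy computation is of Caccioppoli type.

*Green's function.* Let $D$ be the principal submatrix of $L_V$ indexed by $S$. In the positive semidefinite order, $(D+\gamma I)^{-1}$ is at most the corresponding submatrix of $(L_V+\gamma I)^{-1}$. Its trace is therefore at most $1/(2\gamma)$, which gives $D\succeq\gamma I$. In particular, some edge leaves $S$. The matrix $K:=D^{-1}$ has positive entries because $S$ is connected, and $K\preceq2(D+\gamma I)^{-1}$. Hence
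$$1+K_{yy}\le2\mu_y\qquad(y\in S).\tag{3}$$

Take the subgraph induced by $S$, and add one pendant edge for each edge of $\mathbb G$ leaving $S$. Let $B$ be the set of new leaves and $\Lambda$ the Laplacian of this graph. Set $K_{zy}=0$ for $z\in B$, and $g(z):=K_{zi}$. On $S$, the function $\Lambda g$ is the indicator of $i$.

For $\beta\in B$, let $p_\beta$ be harmonic on $S$ and equal to the indicator of $\beta$ on $B$. Then $\sum_\beta p_\beta=1$. If $y$ is the neighbor of $\beta$, then $p_\beta=K_{\cdot y}$ on $S$, so that $\omega_\beta:=p_\beta(i)=g(y)>0$.

*Conditioned currents.* Fix $\beta$, write $p=p_\beta$, and define on each edge
$$\theta_\beta(y,z):=\frac{g(y)p(z)-g(z)p(y)}{\omega_\beta}.$$
The net outflow of $\theta_\beta$ is $(p\Lambda g-g\Lambda p)/\omega_\beta$. It equals $1$ at $i$, $-1$ at $\beta$, and $0$ elsewhere. The flow vanishes on all other pendant edges. Its energy $\mathcal E_\beta$ thus bounds $r_{S\cup\{j\}}(i,j)$, where $j$ is the outer endpoint of the edge represented by $\beta$. It suffices to bound the average $\sum_\beta\omega_\beta\mathcal E_\beta$.

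For $e=\{y,z\}$, let $J_e:=|g(y)-g(z)|$. Writing $g,p$ for the values at $y$ and $g',p'$ for those at $z$, we have the identity
$$(gp'-g'p)^2=(p-p')(g^2p-g'^2p')+pp'J_e^2-(g^2-g'^2)(p^2-p'^2).$$
We sum it over the edges. The first term gives $\sum_y g^2p\,\Lambda p=0$. Since $\Lambda(g^2)(y)=2g(y)\Lambda g(y)-\sum_{e\ni y}J_e^2$ and $g\Lambda g\ge0$, the last term gives
$$-\sum_y p(y)^2\Lambda(g^2)(y)\le\sum_y p(y)^2\sum_{e\ni y}J_e^2 .$$
Using $pp'\le(p^2+p'^2)/2$ in the middle term, we obtain
$$\sum_\beta\omega_\beta\mathcal E_\beta\le\frac32\sum_{y\in S\cup B}A(y)\sum_{e\ni y}J_e^2,
\qquad A(y):=\sum_\beta\frac{p_\beta(y)^2}{\omega_\beta}.\tag{4}$$
A leaf $\beta$ contributes $\omega_\beta$ to the sum over $y$, so the leaves contribute $1$ in total.

*Maximum principle.* If $f\ge0$ on $S\cup B$ and $\Lambda f\ge0$ on $S$, the maximum principle on $S\setminus\{y\}$ gives
$$f(z)\ge f(y)\,K_{zy}/K_{yy}\qquad(y\in S,\ z\in S\cup B).$$
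The choice $f=1$ shows that $K_{zy}\le K_{yy}$. The choice $f=p_\beta$, $z=i$ shows that $p_\beta(y)/\omega_\beta\le K_{yy}/g(y)$, hence $A(y)\le K_{yy}/g(y)$. The choice $f=g$ gives
$$\sum_{z\sim y}\big(g(y)-g(z)\big)_+\le\frac{g(y)}{K_{yy}}\sum_{z\sim y}(K_{yy}-K_{zy})=\frac{g(y)}{K_{yy}}.$$
The sum of the negative parts obeys the same bound, because $\Lambda g(y)\ge0$.

For $y\in S$ and $e\ni y$ with $J_e>0$, put $t_{ey}:=J_eK_{yy}/g(y)$. We have shown that $t_{ey}\le1$ and $\sum_e t_{ey}\le2$, and (4) becomes
$$\sum_\beta\omega_\beta\mathcal E_\beta\le\frac32\Big(1+\sum_{(e,y)}J_et_{ey}\Big).\tag{5}$$

*Summation.* Let $g_e$ be the larger value of $g$ on the endpoints of $e$. From $g_e\le g(y)+J_e$ and (3),
$$t_{ey}\,g_e/J_e\le K_{yy}+1\le2\mu_y.\tag{6}$$
Consequently $\sum_{(e,y)}t_{ey}^3g_e/J_e\le4\mu(S)$. For $0<s<g(i)=\max g$, the currents $J_e$ on the edges leaving $\{g>s\}$ sum to one. Therefore
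$$\sum_e\frac{J_e^2}{\sqrt{g_e}}\le\sum_eJ_e\int_{g_e-J_e}^{g_e}\frac{ds}{\sqrt s}=2\sqrt{g(i)}\le2\sqrt{2\mu_i}.\tag{7}$$
Each edge occurs in at most two pairs $(e,y)$, so Hölder's inequality yields
$$\sum_{(e,y)}J_et_{ey}=\sum_{(e,y)}\Big(\frac{t_{ey}^3g_e}{J_e}\Big)^{1/3}\Big(\frac{J_e^2}{\sqrt{g_e}}\Big)^{2/3}\le\big(128\,\mu_i\,\mu(S)\big)^{1/3}.$$
Since $\mu_i\mu(S)\ge1$, the average in (5) is at most the right-hand side of (1).

For (2), let $s_0=1/\mu(S)$. By the same argument, the pairs with $g_e<s_0$ contribute at most $(4\mu(S))^{1/3}(4\sqrt{s_0})^{2/3}=4$. For the other pairs, (6) gives $J_et_{ey}\le2\hat\mu J_e^2/g_e$. Arguing as in (7), they contribute at most
$$4\hat\mu\int_0^{g(i)}\frac{ds}{\max\{s,s_0\}}\le4\hat\mu\big(1+\log(2\mu(S)^2)\big).$$
A leaf that minimizes $\mathcal E_\beta$ thus gives both bounds. □

Fix a power of two $v$ with $1\le v\le1/(2\gamma)$. Starting from $\{i\}$, add nodes by Lemma 2 until the weight is at least $v$. We call the resulting sequence the *list* of $i$. Every prefix $P$ of the list is connected. If $P$ without its last node has weight at most $u$, then (1) and Rayleigh's law give
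$$r_P(i,j)\le10\,(u\mu_i)^{1/3}\qquad(j\in P).\tag{8}$$

## IV. Forming disjoint teams

The lists of different agents overlap, and removing part of a list can destroy the bound (8). We shall therefore use only prefixes, and attach each one to the set that interrupts it. The difficulty is to keep the chains of attachments short.

Consider $n$ nonempty finite sequences of *items*, none containing a repetition. Initially all items are unused. A sequence is *alive* if its first item is unused, and its *head* is then its longest prefix of unused items. To *select* an alive sequence means to mark its head as used. A *round* selects several sequences with pairwise disjoint heads.

The rounds in the next proof follow Luby's algorithm [11], with a counting argument adapted from [12]. The first phase is analogous to degree reduction in greedy independent set algorithms [13].

**Lemma 3 (Few rounds).** *For every $F\ge1$, one can reach a state with no alive sequence by at most $2n/F$ single selections and at most $C\log(2F)$ rounds.*

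*Proof.* Two alive sequences *conflict* if their heads meet. In particular, each conflicts with itself. Let $c_a$ count the sequences in conflict with $a$, with $c_a=0$ if $a$ is not alive, and let $\Phi=\sum_ac_a\le n^2$. Heads only shrink, so no conflict is ever created.

For each $b$ in conflict with $a$, consider the first position in the head of $a$ occupied by an item of the head of $b$. Sort these sequences $b$ by decreasing position, breaking ties arbitrarily, and let $j_a(b)\in\{1,\dots,c_a\}$ be the rank of $b$. Selecting $b$ truncates the head of $a$ before that position. It therefore decreases $c_a$ by at least $j_a(b)$.

*First phase.* The decreases of $\Phi$ caused by all possible single selections sum to at least $\sum_ac_a^2/2\ge\Phi^2/(2n)$. Some selection thus decreases $\Phi$ by at least $\Phi^2/(2n^2)$. Unless it ends the process, it increases $1/\Phi$ by at least $1/(2n^2)$. After at most $\lfloor n/F\rfloor$ such selections, $\Phi\le2nF$.

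*Second phase.* Order the alive sequences uniformly at random, and select those that precede all the others with which they conflict. This is a round. For $b$ in conflict with $a$, consider the event that $b$ is first among the sequences in conflict with $a$ or with $b$. It has probability at least $1/(c_a+c_b)$ and implies that $b$ is selected. For fixed $a$, these events are disjoint.

Let $k_a$ count the sequences $b$ in conflict with $a$ such that $c_b\le c_a$. Then $\sum_ak_a\ge\Phi/2$. By the Cauchy–Schwarz inequality, the expected decrease of $\Phi$ is at least
$$\sum_a\sum_b\frac{j_a(b)}{c_a+c_b}\ge\sum_a\frac{k_a^2}{4c_a}\ge\frac{\Phi}{16},$$
where $a$ ranges over the alive sequences. Some round achieves this decrease. After at most $\lceil16\log(2F^2)\rceil$ such rounds, $\Phi\le n/F$.

At most $n/F$ sequences are now alive, and we finish by single selections. □

**Proposition 4 (Resistance partition).** *Let $v$ be a power of two with $1\le v\le1/(2\gamma)$. Then $V$ has a partition into at most $3\mu(V)/v$ connected sets, each with at most $(1+d_{\max})v^3$ nodes, in which every set $S$ has a node $o$ such that*
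$$r_S(o,i)\le C\,(v\mu_i)^{1/3}\qquad\text{for all }i\in S.$$

*Proof.* We divide $V$ into connected *pieces*. Each piece either is a *root* or is attached by an edge to an earlier piece, its parent. At any time, the *free prefix* of an agent is the longest prefix of its list that avoids the pieces already built.

Let $X_s=\{i:2^s\le\mu_i<2^{s+1}\}$. We treat $s=0,1,\dots$ in turn, and for each $s$ we perform one step for each $u=v,v/2,\dots,1$. Step $(s,u)$ will ensure that
$$\text{every agent of }X_s\text{ has a free prefix of weight less than }u.\tag{9}$$
In particular, all of $X_s$ is assigned after step $(s,1)$.

*Step $(s,u)$.* For each $i\in X_s$, consider the shortest prefix of its list with weight at least $u$. Among those prefixes that avoid the existing pieces, choose a maximal disjoint family. Call its members *blocks*, and let $n$ be their number. Each block has at most $u$ nodes. The step will assign all the blocks, so (9) will follow from maximality.

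If $u=v$, each block becomes a root.

If $u<v$, we apply Lemma 3 with $F=v/u$. The items are the blocks and the individual unassigned nodes outside the blocks. The block of agent $i$ is given the sequence of items met by the free prefix of $i$ at the start of the step, in order of first appearance. This sequence begins with the block itself. When a sequence is selected, the union of the items in its head becomes a piece. At the end no sequence is alive, so all blocks are assigned.

Pieces produced by single selections become roots. Consider a piece produced in a round from the sequence of $i$, and let $P$ be the free prefix of $i$ just before that round. The piece is the union of the items met by $P$. By (9) for the previous step, $\mu(P)<2u\le v$, so $P$ is not the whole list. The next node of the list is adjacent to $P$ and belongs to a piece built before the round. We take that piece as the parent.

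*Properties of the pieces.* A piece built in step $(s,u)$ is either a block, or the union of a prefix of weight less than $2u$ with the blocks that it meets. It has at most $v^2$ nodes. By (8) and the triangle inequality, the resistance between any two of its nodes, within the piece, is at most $C(2^su)^{1/3}$.

The step creates at most $2nu/v$ roots, and its blocks have total weight at least $nu$. Blocks of different steps are disjoint. Hence there are at most $2\mu(V)/v$ roots in all.

Suppose that agent $i$ is assigned while $s=s_0$, so that $2^{s_0}\le\mu_i$. The chain of parents from its piece contains one root and at most one piece from each round. The resistance diameters of these pieces, plus one for each attaching edge, sum to at most
$$C\sum_{s\le s_0}\ \sum_{u=v,v/2,\dots,1}(2^su)^{1/3}\log\frac{2v}{u}\le C\,(v\mu_i)^{1/3}.\tag{10}$$

*Bounding the sizes.* Examine the pieces in reverse order of creation. Detach a piece from its parent if, together with its still attached descendants, it contains at least $v$ nodes. This creates at most $N/v\le\mu(V)/v$ further trees of pieces. The resulting trees are the sets of the partition.

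In each tree, the top piece has at most $v^2$ nodes and at most $d_{\max}v^2$ children. Each child, with its descendants, has fewer than $v$ nodes. This gives the size bound. Finally, take any $o$ in the top piece. Detaching only shortens the chains, so (10) bounds $r_S(o,i)$. □

## V. The error of the best partition

### A. Upper bounds

**Theorem 5 (Geometric mean bound).** *For every graph and every $m\ge(1+d_{\max})\gamma^{-3}$,*
$$H^{[m]}\le C\Big(H_\infty+\sqrt{(H_\infty+\sigma^2)\,\nu\sigma}\Big).\tag{11}$$
*If moreover $\mathbb G$ is connected and $N\ge\nu/\sigma$, then*
$$H^{[m]}\le C\sqrt{(1+d_{\max})\,H_\infty\,\nu\sigma}.\tag{12}$$

*Proof.* If $\gamma>1/2$, singleton teams have error $\nu^2\le2\sigma^2$, and (11) holds. Otherwise, Lemma 1(a), Proposition 4, and the concavity of the cube root give
$$\frac{H^{[m]}}{\sigma^2}\le\frac{3\bar\mu}{\gamma v}+C(v\bar\mu)^{1/3}$$
for every admissible $v$. Choose the largest power of two not exceeding $\min\{\bar\mu^{1/2}\gamma^{-3/4},\,1/(2\gamma)\}$. Then
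$$H^{[m]}\le C\sigma^2\big(\bar\mu+\bar\mu^{1/2}\gamma^{-1/4}\big).$$
This is (11), because $\sigma^2\bar\mu=H_\infty+\sigma^2$ and $\sigma\le\nu$. Inequality (12) follows from Lemma 1(b). □

A much better bound holds in terms of the largest individual error.

**Proposition 6 (Uniformly accurate networks).** *If the centralized error variance of every agent is at most $\hat H$, and $m\ge(1+d_{\max})\gamma^{-3}$, then*
$$H^{[m]}\le C(\hat H+\sigma^2)\log^2(2/\gamma).$$

*Proof.* As before, we may assume $\gamma\le1/2$. Let $v$ be the largest power of two not exceeding $1/(2\gamma)$. By (2), every prefix of every list has resistance diameter at most $C\hat\mu\log(2v)$.

Take a maximal disjoint family of complete lists as roots. There are at most $\mu(V)/v$ of them, and no free prefix is now a complete list. Apply Lemma 3 with $F=v$ to the free prefixes of the remaining agents, the items being single nodes. Attach and detach pieces as in Proposition 4.

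We obtain at most $3\mu(V)/v$ sets of size at most $m$, each of resistance radius at most $C\hat\mu\log^2(2v)$. Lemma 1(a) and $\sigma^2\hat\mu\le\hat H+\sigma^2$ give the result. □

On vertex-transitive graphs of bounded degree, for instance, teams lose at most a polylogarithmic factor.

### B. A matching lower bound

In view of Proposition 6, a graph that attains (12) must contain agents much less accurate than the average. We place them on long paths that join well-connected cores.

We use two known facts. For all $d\ge3$ and $m$, there is a finite connected $d$-regular graph of girth greater than $m$ [14]. There is also $\lambda_0>0$ such that, for every even $n\ge4$, some cubic graph on $n$ nodes has Laplacian spectral gap at least $\lambda_0$. This follows from [15] for large $n$, and any connected cubic graphs serve for the finitely many other values.

**Theorem 7 (Sharpness).** *For every $h\in[\sigma^2,\nu\sigma]$ and every $m\ge1$, there is a connected graph with $d_{\max}=4$ and $N\ge\nu/\sigma$ such that*
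$$H_\infty\le Ch\qquad\text{and}\qquad H^{[m]}\ge c\sqrt{h\,\nu\sigma}.$$

*Proof.* Let $\eta=h/\sigma^2\ge1$ and $\alpha=(\gamma\eta^2)^{-1/4}\ge1$. Set
$$d=4\lceil \alpha\rceil,\qquad \ell=d\lceil\eta\rceil,\qquad n=d^2\ell .$$
Then
$$1\le\gamma\ell n\le2^{14},\qquad \ell/d\le2\eta,\qquad \sigma^2\ell\ge\sqrt{h\nu\sigma}.\tag{13}$$

Take a connected $d$-regular base graph of girth greater than $m$, and let $k$ be its number of nodes. Replace each node by a *core*: a cubic graph on $n$ nodes with gap at least $\lambda_0$, in which $d$ distinct nodes are marked as *ports*. Replace each edge by a *link*: a path of $\ell$ edges between ports of the two cores. Each port is used once. The resulting graph is connected and has maximum degree four. Moreover, $\nu/\sigma=\alpha^2\eta\le n\le N\le2kn$.

*Centralized error.* We measure resistances in units of $\sigma^2$. Inside a core, a vector $\xi$ of injected currents with zero sum can be routed with energy at most $\|\xi\|_2^2/\lambda_0$.

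From a core node, send a current $1/d$ to each port of its core and along the corresponding link. Spread it uniformly over the core at the other end, and send it to the ground. By (13), this unit flow has energy at most
$$\frac3{\lambda_0}+\frac\ell d+\frac1{\gamma nd}\le C\eta .$$
From an interior node of a link, send a unit current to one of the two cores and ground it uniformly there. The energy is at most $\ell+1/\lambda_0+1/(\gamma n)\le C\ell$. Such nodes form a fraction at most $d\ell/n=1/d$ of all nodes. Hence $H_\infty\le C\sigma^2\eta=Ch$.

*Error of the teams.* Fix a partition into teams of size at most $m$. A *cell* is a nonempty intersection of a team with a core. Join two cells if a link between them lies entirely in one team. A cycle of cells would lie in a single team, and would give a cycle of length at most $m$ in the base graph. The cells therefore form a forest.

Give a cell $P$ containing $\pi_P$ ports the weight $w_P:=\gamma\ell(|P|+\ell\pi_P)$. By (13), the weights of the cells of one core sum to at most $w:=2^{15}$.

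Given values $\varphi_P$ on the cells, define a function $f$ on the agents as follows. It equals $\varphi_P$ on $P$, and it is linear along each link contained in a team. On every other link, it equals the value at a port on the longest segment that starts at that port and stays in its team, and it vanishes elsewhere. Writing $f_S$ for the restriction to a team $S$, we get
$$\sum_Sf_S^\top(L_S+\gamma I)f_S\le\frac1\ell\Big(\sum_{\{P,P'\}\text{ joined}}(\varphi_P-\varphi_{P'})^2+\sum_Pw_P\varphi_P^2\Big).\tag{14}$$
The expression in parentheses is the energy of the forest with unit conductances on its edges and conductances $w_P$ to the ground. Its minimum under $\varphi_P=1$ is the effective conductance $\mathcal C_P$ from $P$ to the ground. Since $(M^{-1})_{ii}\ge f_i^2/(f^\top Mf)$ for positive definite $M$, (14) shows that every agent of $P$ has error variance at least $\sigma^2\ell/\mathcal C_P$.

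Root each tree of the forest, and let $\kappa_P$ be the conductance from $P$ to the ground within the subtree formed by $P$ and its descendants. The series and parallel laws give
$$\kappa_P=w_P+\sum_{P'\text{ child of }P}\frac{\kappa_{P'}}{1+\kappa_{P'}},\qquad \mathcal C_P\le\kappa_P+1 .$$
Summing the first relation over all cells yields
$$\sum_P\frac{\kappa_P^2}{1+\kappa_P}\le\sum_Pw_P\le kw .$$
A cell with $\kappa_P\ge4w$ contributes at least $2w$ to the left-hand side. There are thus at most $k/2$ such cells, and they contain at most $kn/2$ agents. The remaining core agents number at least $kn/2\ge N/4$, and each has error variance at least $\sigma^2\ell/(4w+1)$. The last inequality in (13) completes the proof. □

**Remark 1 (Overlap matters).** *For $h=\sigma^2$, the ratio $H^{[m]}/H_\infty$ in Theorem 7 is at least $c\sqrt{\nu/\sigma}$, however large $m$ is. On the same graphs, the gradient algorithm reaches error $(1+\varepsilon)H_\infty$ in a number of steps that depends only on $\gamma$ and $\varepsilon$ [1, Prop. 9]. Bounded neighborhoods can therefore be polynomially more accurate than bounded teams.*

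**Remark 2 (Bounded heterogeneity).** *Suppose that each variance is within a fixed factor of its nominal value $\nu^2$ or $\sigma^2$. By Rayleigh's law, $H_\infty$ and every $H_\Pi$ change by at most that factor. The results of this section then hold with constants that depend on it.*

## VI. Conclusion and future work

We have determined, up to constant factors, the worst-case cost of replacing a connected network of bounded degree by independent teams of bounded size. The resulting error is the geometric mean of the centralized error and the error of the cycle. A polynomial loss occurs only when a minority of agents is much less accurate than the average.

Three questions remain open. The team size in Theorem 5 has not been optimized, and the best error for smaller teams is unknown. We do not know whether the squared logarithm in Proposition 6 is necessary. Finally, our partition is designed offline from the whole graph, and it would be useful to let the agents form the teams by themselves.
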